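\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}

\title{The Degenerate Variable Metric Proximal Point Algorithm with Fluctuating
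Preconditioners: the Sharp Exponent $1/4$ for Semialgebraic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz, Marquardt and Naldi proved that the degenerate variable metric proximal
point algorithm converges if its preconditioners have summable increments. We
allow arbitrary fluctuations of size $O(k^{-\beta})$ around such a sequence and
determine the critical exponent for semialgebraic maximal monotone operators. For
$\beta>1/4$ the iterates always converge to a solution. For $\beta=1/4$ they
converge or tend to infinity, and both cases occur. For $\beta<1/4$ they can be
bounded and divergent. In particular, the fluctuations need not be square summable,
and the exponent does not depend on the dimension, the degree or an error bound.
We apply the result to adaptive stepsizes for the primal-dual Douglas--Rachford method.
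\end{abstract}

\noindent\textbf{Keywords:} Proximal point algorithm, degenerate preconditioners,
variable metric, semialgebraic operators, Douglas--Rachford method, adaptive stepsizes

\noindent\textbf{AMS classification:} 47H05, 65K05, 90C25, 14P10

\section{Introduction}

An adaptive splitting method changes its metric while it runs, and the convergence
theory dictates how fast these changes have to die out. The usual requirement is
that they are summable. An oscillation of amplitude $k^{-\beta}$ at step $k$ is then
covered only if $\beta>1$. In this paper we show that $\beta>1/4$ is the right
condition for the class of semialgebraic problems.

Our setting is the following. Given a maximal monotone operator $T:\HH\tto\HH$ with
graph $\G[T]$ on a real Hilbert space, we look for a point of
$\zer T=\{u: 0\in Tu\}$. The metrics are allowed to have a kernel, as in~\cite{BCLN}.

\begin{definition}[Admissible preconditioner]
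Let $\M$ be a bounded, self-adjoint and positive semi-definite linear operator on
$\HH$. We call $\M$ admissible for $T$ if the set $J_T^{\M}u:=(\M+T)^{-1}\M u$
consists of exactly one point for every $u\in\HH$.
\end{definition}

Admissible preconditioners $\M_k$ define the degenerate variable metric proximal
point algorithm
\begin{equation}\label{iteration}
u^0\in\HH,\qquad u^{k+1}=J_T^{\M_k}u^k .
\end{equation}
It contains the Douglas--Rachford (DR) method with varying stepsizes. The main result
of Lorenz, Marquardt and Naldi~\cite[Theorem~2.6 and Corollary~2.7]{LMN} says that
\eqref{iteration} converges weakly to a zero of $T$ if there is one, if the maps
$(\M_k+T)^{-1}$ have a common Lipschitz constant, and if
\begin{equation}\label{bv}
\sum_k\|\M_{k+1}-\M_k\|<\infty .
\end{equation}
We keep the first two hypotheses and impose \eqref{bv} only on a reference sequence
$(\NN_k)$. The question is how large the \emph{fluctuations}
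$\delta_k:=\|\M_k-\NN_k\|$ may be.

We answer it on the scale $\delta_k=O(k^{-\beta})$ for \emph{semialgebraic} $T$.
This means that $\HH=\R^N$ and that $\G[T]$ is a finite union of sets described by
finitely many polynomial equations and inequalities. The class contains the
optimality systems of linear, convex quadratic, second-order cone and semidefinite
programs. It also contains both model problems of~\cite{LMN}, regularized least
absolute deviations and total variation denoising.

\subsection{Related works}

Proximal point methods with varying positive definite metrics are studied
in~\cite{BQ,PLS,CV}, among others. The standard hypothesis in the Fej\'er-type
analysis is $\M_{k+1}\preceq(1+\epsilon_k)\M_k$ with summable $\epsilon_k$, up to
scalar factors~\cite{CV}. For a fixed degenerate preconditioner, the assumptions on
$T$ made in~\cite{BCLN} have been relaxed in~\cite{XZ,Alc}. Li, Rockafellar and
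Sun~\cite{LRS} treat inexact steps with varying semi-definite metrics. They do not
need the Lipschitz hypothesis, but their metrics have a common kernel and, apart from
a convergent scalar factor, summable relative changes. The results on DR with varying
stepsizes in~\cite{LTD,ABDT} also rest on summable changes. We weaken the condition on
the variation of the metric, and do not address the other generalizations in these papers.

Semialgebraic structure has been used in two related ways. For descent methods, the
Kurdyka--\L ojasiewicz inequality gives convergence with variable metrics that need not
satisfy~\eqref{bv}, see~\cite{FGP}. That argument needs a decreasing objective function,
which a monotone inclusion does not provide. For averaged fixed point iterations,
Borwein, Li and Tam~\cite{BLT} derive rates from a H\"older error bound, with
exponents that depend on the problem. We use such a bound only for the borderline
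case $\beta=1/4$ and for the rate.

\subsection{Paper organization and contribution}

Section~\ref{sec:conv} leads up to our main result, Theorem~\ref{main}. Its first part
covers square summable fluctuations in any Hilbert space. This part is an elementary
perturbation of the argument in~\cite{LMN}, and it contains \cite[Corollary~2.7]{LMN}
as the case $\delta_k=0$. The contribution lies in the other parts. Together with the
examples in Section~\ref{sec:examples} they give the following picture for semialgebraic
$T$ and $\delta_k=O(k^{-\beta})$.
\begin{center}
\begin{tabular}{ll}
\hline
$\beta>1/4$ & the iterates converge to a zero of $T$\\
$\beta=1/4$ & they converge to a zero or $\|u^k\|\to\infty$, and the latter can happen\\
$\beta<1/4$ & they can be bounded and divergent\\
\hline
\end{tabular}
\end{center}
Section~\ref{sec:dr} transfers the theorem to the preconditioned DR method, and
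Section~\ref{sec:steps} derives a safeguard for adaptive primal-dual stepsizes.
Section~\ref{sec:examples} also shows that a restriction on $T$ is necessary: for a
continuously differentiable operator in the plane, convergence can fail with $\beta=1/3$.

\section{Convergence of the algorithm with fluctuating preconditioners}\label{sec:conv}

The following is assumed throughout this section.

\begin{assumption}\label{ass}
The operator $T$ is maximal monotone and $\zer T\neq\emptyset$. All $\M_k$ are
admissible, and all $(\M_k+T)^{-1}$ are $L$-Lipschitz with $L\ge1$. There are bounded,
self-adjoint and positive semi-definite linear operators $\NN_k$ such that
\[
\nu_k:=\|\NN_{k+1}-\NN_k\|\ \text{ is summable},\qquad \delta_k:=\|\M_k-\NN_k\|\to0 .
\]
The sequence $(u^k)$ is generated by \eqref{iteration}.
\end{assumption}

After a translation we have $0\in\zer T$. Fix $\Lambda\ge1$ with
$\|\M_k\|,\|\NN_k\|\le\Lambda$, write $\|u\|_{\M}^2=\langle\M u,u\rangle$, and put
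\[
d^k:=u^k-u^{k+1},\qquad v^{k+1}:=\M_kd^k\in Tu^{k+1},\qquad p^k:=(u^k,v^k).
\]
Intervals of indices consist of integers. For a finite interval $I$ let
\[
\ell(I):=\sum_{k\in I}\|v^k\|,\qquad E(I):=\sum_{k\in I}\delta_k\|v^k\|,\qquad
V(I):=\sum_{k\in I}\nu_k .
\]
Unless stated otherwise, constants $C$ and the meaning of ``large'' depend only on
$T$, $L$ and the two sequences of preconditioners.

\subsection{Estimates in Hilbert space}

If $(a,b)$ is the difference of two points of $\G[T]$, the Lipschitz hypothesis gives
\begin{equation}\label{lip}
\|a\|\le L\|\M_ka+b\|,\qquad\text{hence}\qquad
\|a\|\le 2L\|\NN_ka+b\|\quad\text{for large }k .
\end{equation}
For $(a,b)=p^k-p^{k+1}$ the first inequality reads
\begin{equation}\label{step}
\|d^k\|\le L\|v^k\| .
\end{equation}
For $p,\tilde p\in\G[T]$ with $p-\tilde p=(a,b)$ we define
\begin{gather*}
q(p,\tilde p):=\langle a,b\rangle\ge0,\qquad D(p,\tilde p):=\langle a,b\rangle+\|b\|^2,\\
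w_k(p,\tilde p):=\big(\|a\|_{\NN_k}^2+2\langle a,b\rangle+\Lambda^{-1}\|b\|^2\big)^{1/2}.
\end{gather*}
By \eqref{lip} and $\|\NN_ka\|^2\le\Lambda\|a\|^2_{\NN_k}$ we have, for large $k$,
\begin{equation}\label{equiv}
C^{-1}\|p-\tilde p\|\le w_k(p,\tilde p)\le C\|p-\tilde p\| .
\end{equation}
The first lemma is a perturbed form of firm non-expansiveness. We use the convention $0/0=0$.

\begin{lemma}\label{onestep}
Let $k$ be large and $p,\tilde p,p_+,\tilde p_+\in\G[T]$. Put $(a,b)=p-\tilde p$,
$(a_+,b_+)=p_+-\tilde p_+$ and $e=\NN_k(a-a_+)-b_+$. Then $w=w_k(p,\tilde p)$ and
$w_+=w_{k+1}(p_+,\tilde p_+)$ satisfy
\[
w_+\le(1+C\nu_k)\,w-\frac{D(p,\tilde p)}{2\Lambda w}+C\|e\| .
\]
\end{lemma}

\begin{proof}
Since $\|a-a_+\|_{\NN_k}^2\ge\Lambda^{-1}\|b_++e\|^2$, we have
\begin{align*}
\|a\|_{\NN_k}^2&=\|a_+\|_{\NN_k}^2+2\langle b_++e,a_+\rangle+\|a-a_+\|_{\NN_k}^2\\
&\ge w_+^2-\nu_k\|a_+\|^2-2\|e\|(\|a_+\|+\|b_+\|)\ \ge\ w_+^2-fw_+
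\end{align*}
with $f=C(\nu_kw_++\|e\|)$, by \eqref{equiv}. Hence $w_+\le\|a\|_{\NN_k}+f$. Moreover,
$\|a\|_{\NN_k}^2\le w^2-D(p,\tilde p)/\Lambda$, so
\[
w_+\le w-\frac{D(p,\tilde p)}{2\Lambda w}+f .
\]
For large $k$ this implies $w_+\le2w+C\|e\|$. Inserting that bound into $f$ proves the claim.
\end{proof}

For $z\in\zer T$ we abbreviate $w_k(z):=w_k(p^k,(z,0))$.

\begin{lemma}\label{fejer}
Let $z\in\zer T$ and let $j$ be large. For $k\ge j$,
\begin{equation}\label{growth}
w_k(z)\le \exp\big(CV([j,k))\big)\,\big(w_j(z)+CE([j,k))\big).
\end{equation}
Furthermore, there is a constant $C_0$ such that, for every finite interval $I$ with
first index $j$ and every $r\ge C_0(w_j(z)+E(I))$,
\begin{equation}\label{balance}
\max_{k\in I}\|p^k-(z,0)\|\le r,\qquad
\sum_{k\in I}\big(\langle v^k,u^k-z\rangle+\|v^k\|^2\big)\le r^2,\qquad
\Big\|\sum_{k\in I'}v^k\Big\|\le r ,
\end{equation}
where $I'$ is any subinterval of $I$.
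\end{lemma}

\begin{proof}
Apply Lemma~\ref{onestep} with $p=p^k$, $p_+=p^{k+1}$ and $\tilde p=\tilde p_+=(z,0)$.
Then $e=(\NN_k-\M_k)d^k$, and \eqref{step} yields
\begin{equation}\label{quasi}
w_{k+1}(z)\le(1+C\nu_k)w_k(z)
-\frac{\langle v^k,u^k-z\rangle+\|v^k\|^2}{2\Lambda w_k(z)}+C\delta_k\|v^k\| .
\end{equation}
This gives \eqref{growth} and, with \eqref{equiv}, the first bound in \eqref{balance}.
For the second, sum \eqref{quasi} over $I$ and multiply by $\max_{k\in I}w_k(z)$. For the
third, write
\[
\sum_{k=i}^{i'}v^k=v^i+\sum_{k=i}^{i'-1}\NN_k\big((u^k-z)-(u^{k+1}-z)\big)
+\sum_{k=i}^{i'-1}(\M_k-\NN_k)d^k .
\]
Summation by parts bounds the first sum on the right by
$(2\Lambda+V(I))\max_{k\in I}\|u^k-z\|$. The second has norm at most $LE(I)$.
\end{proof}

The next criterion follows from the degenerate version of Opial's argument in~\cite{BCLN,LMN}.

\begin{proposition}\label{criterion}
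If $\sum_k\delta_k\|v^k\|<\infty$, then $(u^k)$ converges weakly to a zero of $T$, and
$\sum_k\|v^k\|^2<\infty$.
\end{proposition}

\begin{proof}
Let $z\in\zer T$ and $\NN=\lim_k\NN_k$. By \eqref{quasi} and \cite[Lemma~5.31]{BC},
$w_k(z)$ converges. By \eqref{balance}, $(u^k)$ is bounded and $\sum_k\|v^k\|^2<\infty$.
Hence $\|u^k-z\|_\NN$ converges. As $v^k\to0$, all weak cluster points of $(u^k)$ are
zeros of $T$ \cite[Proposition~20.38]{BC}. If $z,z'$ are two of them, then
$\|u^k-z\|^2_\NN-\|u^k-z'\|^2_\NN$ converges, and so does $\langle u^k,\NN(z-z')\rangle$.
Comparing the limits along the two subsequences gives $\|z-z'\|_\NN=0$. Letting
$k\to\infty$ in \eqref{lip} with $(a,b)=(z-z',0)$, we obtain $z=z'$.
\end{proof}

\subsection{Rotation in semialgebraic monotone graphs}

To use Proposition~\ref{criterion} we have to bound $\ell([n,2n))$. From
\eqref{balance} and the Cauchy--Schwarz inequality one gets $r\sqrt n$. Our aim is to
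replace $\sqrt n$ by $n^{1/4}$, up to logarithms. The idea is that a long trajectory in a
bounded set has to rotate. In a semialgebraic graph, slow rotations come in families
whose frequency is a power of a parameter. Monotonicity between neighbouring members of
such a family then forces damping or drift.

In this subsection $T$ is semialgebraic. We use four standard facts~\cite{BCR,DM}.
\begin{itemize}
\item[(S1)] Sets and functions defined by first-order formulas from semialgebraic data
are semialgebraic.
\item[(S2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S3)] Given finitely many semialgebraic functions of $s\in(0,1)$, there is an
integer $j\ge1$ such that, after the substitution $s\mapsto s^j$, each is given for small
$s$ by a convergent Laurent series with finitely many negative powers.
\item[(S4)] If $\varphi,\psi$ are continuous and semialgebraic on a compact
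semialgebraic set, and $\psi$ vanishes wherever $\varphi$ does, then
$|\psi|\le C|\varphi|^\alpha$ for some $C>0$ and $\alpha\in(0,1]$.
\end{itemize}
We call the series in (S3) \emph{Laurent germs} and write $\dot g(s):=sg'(s)$. The symbols
$\lesssim$, $\asymp$ and $o(\cdot)$ refer to $s\downarrow0$, with constants that may depend
on the germs. A nonzero, possibly vector valued, Laurent germ $g$ with leading exponent
$\mu$ satisfies
\begin{equation}\label{germ}
\dot g=\mu g+o(\|g\|),\qquad \|g(ts)\|\asymp\|g(s)\|,\qquad
\|g(ts)-g(s)\|\lesssim\|\dot g(s)\|\qquad(t\in[\tfrac12,2]).
\end{equation}

\begin{lemma}\label{curves}
Let $p_i=(u_i,v_i)$, $1\le i\le4$, be Laurent germs with values in $\G[T]$. Let
$\rho,\eps,Q,\Sigma$ be positive functions of $s$ such that, for all $i,j$ and each fixed
$t\in[\frac12,2]$,
\[
\|u_i-u_j\|\le\rho,\qquad\|v_i-v_j\|\le\eps,\qquad q(p_i,p_j)\le Q,\qquad
q(p_i(s),p_j(ts))\lesssim\Sigma(s).
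\]
If $\eps=o(\rho)$ and $Q+\sqrt{Q\Sigma}=o(\rho\eps)$, then
$|\langle u_1-u_2,v_3-v_4\rangle|\gtrsim\rho\eps$ cannot hold.
\end{lemma}

\begin{proof}
Fix $i,j$ and let $f(s,t)=q(p_i(s),p_j(ts))\ge0$. Unless $f$ vanishes identically, we can
write $f(s,t)=s^{\mu_0}g(s,t)$, where $g$ is analytic near $\{0\}\times[\frac12,2]$ and
$g(0,\cdot)\not\equiv0$. Choosing $t$ with $g(0,t)\ne0$ shows that $s^{\mu_0}\lesssim\Sigma$.
Thus $|\partial_t^2f|\lesssim\Sigma$ uniformly in $t\in[\frac12,2]$. As in Glaeser's
inequality~\cite{Gl}, Taylor's formula and $f(s,1\pm\tau)\ge0$ give
$|\partial_tf(s,1)|\lesssim Q/\tau+\tau\Sigma$ uniformly in $\tau\in(0,\frac12]$. With
$\tau=\min\{\frac12,\sqrt{Q/\Sigma}\}$ we get $\partial_tf(s,1)=o(\rho\eps)$.

Consider the symmetric bilinear form
$[(a,b),(a',b')]:=\langle a,b'\rangle+\langle a',b\rangle$. We have
$\partial_tf(s,1)=-[p_i-p_j,\dot p_j]$. Taking differences over $i\in\{1,2\}$ and then over
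$j\in\{3,4\}$ gives $[p_1-p_2,\dot p_3-\dot p_4]=o(\rho\eps)$. In addition,
\[
[p_1-p_2,p_3-p_4]=q(p_1,p_4)+q(p_2,p_3)-q(p_1,p_3)-q(p_2,p_4)=o(\rho\eps).
\]
With $(a,b)=p_1-p_2$ and $(a',b')=p_3-p_4$, these two relations read
\begin{equation}\label{tworel}
\langle a,\dot b'\rangle+\langle\dot a',b\rangle=o(\rho\eps),\qquad
\langle a,b'\rangle+\langle a',b\rangle=o(\rho\eps).
\end{equation}
Suppose that $|\langle a,b'\rangle|\gtrsim\rho\eps$. Then also
$|\langle a',b\rangle|\gtrsim\rho\eps$, so $\|b'\|\asymp\eps$ and $\|a'\|\asymp\rho$. Since
$\eps=o(\rho)$, the leading exponent $\mu'$ of $b'$ exceeds the leading exponent $\mu$ of
$a'$. By \eqref{germ}, the first relation in \eqref{tworel} becomes
$\mu'\langle a,b'\rangle+\mu\langle a',b\rangle=o(\rho\eps)$. Subtracting $\mu$ times the
second gives $(\mu'-\mu)\langle a,b'\rangle=o(\rho\eps)$, a contradiction.
\end{proof}

The iterates do not lie on semialgebraic curves. We will nevertheless be able to apply
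Lemma~\ref{curves}, because only finitely many averages along the trajectory matter.

\begin{definition}[Marked quadruple]
A marked quadruple $\omega=(p_1,p_2,p_3,p_4;\rho_\omega)$ consists of points
$p_i=(u_i,v_i)\in\G[T]$ and a number $\rho_\omega>0$ with $\|u_i-u_j\|\le\rho_\omega$ for all
$i,j$. Its twist and its dissipation are
\[
\tw(\omega):=\frac{|\langle u_1-u_2,v_3-v_4\rangle|}{\rho_\omega},\qquad
Q(\omega):=\sum_{i<j}D(p_i,p_j).
\]
\end{definition}

\begin{lemma}\label{average}
There are $m\ge1$ and $\eta_0>0$, depending only on $T$, with the following property. Let
$0<\eta\le\eta_0$, $z\in\zer T$ and $0<r\le R$. Let $I$ be a finite interval satisfying
\eqref{balance} and $\ell:=\ell(I)>0$, and put $\lambda:=\ell\sqrt{R/(|I|r)}$. Consider finitely
many marked quadruples $\omega$ formed from the points $p^k$, $k\in I$, with weights
$\pi_\omega\ge0$, such that each index $k$ has total weight at most one in each of the four
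positions. Suppose that $\chi>0$ satisfies
\begin{gather}
\sum_\omega\pi_\omega\frac{Q(\omega)}{\rho_\omega(\rho_\omega+\lambda)}\le\chi\ell,\label{H1}\\
z=0\qquad\text{or}\qquad\max\{\|z\|,R,\chi\}\le1/\eta,\label{H2}
\end{gather}
and $\chi\sqrt{rR}\le\eta^m$. Then $\sum_\omega\pi_\omega\tw(\omega)\le\eta\ell$.
\end{lemma}

\begin{proof}
\textbf{1. Reduction to a semialgebraic statement.}
Add quadruples $(p^k,p^k,p^k,p^k;1)$ with weights such that the weight of each index, summed
over the four positions, equals four. They have no twist and no dissipation. With $n=|I|$,
and with $(u_i,v_i)$ denoting the points of $\omega$, we then have $\|u_i-z\|\le r$ and
\begin{equation}\label{moments}
\begin{aligned}
&\sum_\omega\pi_\omega=n,&&\sum_{\omega,i}\pi_\omega\|v_i\|=4\ell,\\
&\Big\|\sum_{\omega,i}\pi_\omega v_i\Big\|\le4r,\qquad
&&\sum_{\omega,i}\pi_\omega\langle v_i,u_i-z\rangle\le4r^2 .
\end{aligned}
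\end{equation}
Also $\ell\le r\sqrt n$ by \eqref{balance}, so
\begin{equation}\label{param}
r\le R,\qquad\lambda^2nr=\ell^2R,\qquad\lambda^2\le rR .
\end{equation}
The relations \eqref{H1} and \eqref{moments} and the total twist involve $N+5$ scalar sums,
each linear in the weights. By Carath\'eodory's theorem for cones, the same sums are obtained
from at most $N+5$ of the quadruples with new nonnegative weights.

An \emph{$\eta$-configuration} will mean a point $z\in\R^N$, positive real numbers
$n,\ell,r,R,\lambda,\chi$, and $N+5$ marked quadruples in $\G[T]$ with nonnegative weights, such
that all $\|u_i-z\|\le r$, the relations \eqref{H1}--\eqref{param} hold, and
$\sum_\omega\pi_\omega\tw(\omega)>\eta\ell$. Let $\kappa(\eta)$ be the minimum of $1$ and the infimum
of $\chi\sqrt{rR}$ over all $\eta$-configurations. By (S1), $\kappa$ is semialgebraic. We will show
that $\kappa(\eta)>0$ for every $\eta\in(0,1)$. Then (S3) provides $m$ and $\eta_0$ with
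$\kappa(\eta)>\eta^m$ on $(0,\eta_0]$, which proves the lemma.

\medskip\noindent\textbf{2. A curve of configurations.}
Fix $\eta$ and suppose that $\kappa(\eta)=0$. By (S2) and (S3) there is a curve of
$\eta$-configurations whose components are Laurent germs in $s$ and along which
$\chi\sqrt{rR}\to0$. Put $R':=r+\|\dot z\|$. By \eqref{H2}, either $z\equiv0$, or $z$, $R$ and
$\chi$ are bounded. In the second case $\dot z\to0$. In both cases,
\begin{equation}\label{small}
\chi R'\to0,\qquad\chi^2RR'\to0 .
\end{equation}
One of the $N+5$ quadruples, say $\omega=(p_1,\dots,p_4;\rho)$ with weight $\pi$, satisfies
$\pi\tw(\omega)\gtrsim\ell$. Let $\eps=\sum_i\|v_i\|$ and $Q=Q(\omega)$. Since $\tw(\omega)\le\eps$
and $\pi\eps\le4\ell$, we have
\begin{equation}\label{twisted}
\pi\eps\asymp\ell,\qquad|\langle u_1-u_2,v_3-v_4\rangle|\gtrsim\rho\eps .
\end{equation}
In particular $\rho\lesssim\|u_1-u_2\|\le2r$ and $\eps\lesssim\|v_3-v_4\|$. With \eqref{H1} this gives
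\begin{equation}\label{Qbound}
\eps^2\lesssim Q\lesssim\chi\eps\rho(\rho+\lambda).
\end{equation}
As $\chi(\rho+\lambda)\lesssim\chi\sqrt{rR}\to0$, we conclude that $Q=o(\rho\eps)$ and $\eps=o(\rho)$.

\medskip\noindent\textbf{3. Comparison of two configurations.}
Fix $t\in[\frac12,2]$. Let $p=(u,v)$ and $p'=(u',v')$ run through the points of the configurations
at $s$ and at $ts$, each point carrying the weight of its quadruple. By \eqref{germ}, all of $u$,
$u'$, $z(s)$ and $z(ts)$ lie within distance $O(R')$ of each other. Write
\[
q(p,p')=\langle v,u-u'\rangle+\langle v',u'-u\rangle .
\]
For fixed $p'$, \eqref{moments} shows that the weighted sum over $p$ of the first term is at most
$4r^2+4r\|z(s)-u'\|\lesssim rR'$. The same argument applies to the second term with $p$ fixed. So
the weighted double sum of $q(p,p')$ is $O(nrR')$. All its terms are nonnegative by monotonicity.
For the quadruple from Step~2 it follows that
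\[
q(p_i(s),p_j(ts))\lesssim\frac{nrR'}{\pi^2}\asymp\frac{nrR'\eps^2}{\ell^2}=\frac{RR'\eps^2}{\lambda^2}.
\]
The Cauchy--Schwarz inequality gives the further bound $O(R'\eps)$. Hence
\[
q(p_i(s),p_j(ts))\lesssim\Sigma:=\min\{R'\eps,\ RR'\eps^2/\lambda^2\}.
\]

\noindent\textbf{4. The contradiction.}
Where $\lambda\le\rho$, \eqref{Qbound} and $\Sigma\le R'\eps$ give
$Q\Sigma\lesssim\chi R'\rho^2\eps^2$. Where $\rho<\lambda$, \eqref{Qbound} gives first
$\eps\lesssim\chi\rho\lambda$ and then $Q\lesssim\chi^2\rho^2\lambda^2$, so that
$Q\Sigma\lesssim\chi^2RR'\rho^2\eps^2$. By \eqref{small}, $\sqrt{Q\Sigma}=o(\rho\eps)$. Now
Lemma~\ref{curves} contradicts \eqref{twisted}.
\end{proof}

\subsection{The length estimate and the convergence theorem}

The following lemma is the core of the convergence proof.

\begin{lemma}\label{length}
Let $T$ be semialgebraic and $\delta_k\le ck^{-1/4}$ for some $c>0$ and all $k\ge1$. Let $n$ be
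large and $\delta:=cn^{-1/4}$. Let $I\subset[n,2n)$ be an interval with first index $j$, let
$z\in\zer T$, and let $r,R,\eta>0$ satisfy
\[
R\ge r\ge C_0(w_j(z)+E(I)),\qquad\eta\le(\log n)^{-3}.
\]
Put $\Gamma:=(1+V(I)/\delta)\log n+\delta\sqrt{|I|r/R}$. Then
\begin{align}
\ell(I)&\le C\,\Gamma\sqrt{rR}\,\eta^{-m}&&\text{if }z=0,\label{lenA}\\
\ell(I)&\le C\,\Gamma\big(\sqrt{rR}\,\eta^{-m}+\eta\big)&&\text{if }\max\{\|z\|,R\}\le1/\eta.\label{lenB}
\end{align}
Here $C$ and the threshold for $n$ may also depend on $c$.
\end{lemma}

\begin{proof}
We may assume that $\ell:=\ell(I)\ge r$, as both claims are trivial otherwise. Then
$\lambda:=\ell\sqrt{R/(|I|r)}\ge r/\sqrt n$. Cut $I$ from left to right into maximal subintervals
$P$ with $\sum_{k,k+1\in P}\nu_k\le\delta$. We call them pieces. Their number $J$ is at most
$1+V(I)/\delta$, and
\begin{equation}\label{flat}
\|\NN_k-\M_i\|\le2\delta\qquad\text{if $i$ and $k$ lie in the same piece.}
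\end{equation}

\noindent\textbf{1. Comparison of the sequence with its shifts.}
Fix an integer $g\ge1$ and let $y_k=w_k(p^k,p^{k+g})$. If $k$ and $k+g$ lie in the same piece,
apply Lemma~\ref{onestep} to $p^k,p^{k+g},p^{k+1},p^{k+g+1}$. By \eqref{step} and \eqref{flat},
\[
e_k=(\NN_k-\M_k)d^k-(\NN_k-\M_{k+g})d^{k+g}\qquad\text{satisfies}\qquad
\|e_k\|\le2L\delta(\|v^k\|+\|v^{k+g}\|).
\]
Using $\log(y_{k+1}+\lambda)-\log(y_k+\lambda)\le(y_{k+1}-y_k)/(y_k+\lambda)$, we obtain
\[
\frac{D(p^k,p^{k+g})}{2\Lambda y_k(y_k+\lambda)}
\le\log(y_k+\lambda)-\log(y_{k+1}+\lambda)+C\nu_k+\frac{C\|e_k\|}{\lambda}.
\]
For these $k$ we have $y_k\le Cr$. So on each piece the logarithms telescope to at most
$\log(1+Cr/\lambda)\le C\log n$. Summing over all such $k$ gives
\begin{equation}\label{shift}
\sum_k\frac{D(p^k,p^{k+g})}{y_k(y_k+\lambda)}\le C\Big(J\log n+\frac{\delta\ell}{\lambda}\Big)\le C\Gamma ,
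\end{equation}
uniformly in $g$.

\medskip\noindent\textbf{2. The twist is small on every time scale.}
Fix an integer $h\ge1$. Call $k$ regular if the window $[k,k+2h]$ lies in one piece and
$\rho_k:=L\,\ell([k,k+2h])>0$. For $i,i'$ in this window, $\|u^i-u^{i'}\|$ and $\|v^i-v^{i'}\|$ are at
most $\rho_k$, so $w_i(p^i,p^{i'})\le C\rho_k$. Give the weight $1/(2h)$ to each marked quadruple
\[
\omega_{k,i,\sigma}=\big(p^{k+\sigma h},\,p^{k+(\sigma+1)h},\,p^{k+i},\,p^{k+h+i};\,\rho_k\big),
\qquad k\text{ regular},\ 1\le i\le h,\ \sigma\in\{0,1\}.
\]
There are $2h$ pairs $(i,\sigma)$, and for each of them an index occurs at most once in a given
position. Thus the weight condition of Lemma~\ref{average} holds. For fixed $(i,\sigma)$, each of the
six pairs of positions has a lag that does not depend on $k$. Applying \eqref{shift} to the nonzero
lags shows that \eqref{H1} holds with $\chi=C_1\Gamma/\ell$, where $C_1$ is independent of $h$.

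If $\chi\sqrt{rR}>\eta^m$, then the inequalities in \eqref{lenA} and \eqref{lenB} hold. If
$\chi>1/\eta$, then the one in \eqref{lenB} holds. In all remaining cases Lemma~\ref{average} applies.
We may therefore assume that
\begin{equation}\label{twistsmall}
\frac1{2h}\sum_{k,i,\sigma}\tw(\omega_{k,i,\sigma})\le\eta\ell\qquad\text{for every }h\ge1 .
\end{equation}

\noindent\textbf{3. Second differences.}
For $k\in\mathbb Z$ put
\[
U_k^h:=\sum_{i\in I\cap(k,k+h]}v^i,\qquad X_k:=U_k^h-U_{k+h}^h .
\]
By \eqref{balance}, $\|U_k^h\|\le r$. For regular $k$ let $Y_k:=(u^k-u^{k+h})-(u^{k+h}-u^{k+2h})$. Then
$\|Y_k\|\le\rho_k$, and $\|X_k-\NN_kY_k\|\le2\delta\rho_k$ by \eqref{flat} and $v^{i+1}=\M_id^i$. Consequently,
\[
\|X_k\|^2\le2\Lambda\langle\NN_kY_k,Y_k\rangle+8\delta^2\rho_k^2
\le2\Lambda|\langle X_k,Y_k\rangle|+C\delta\rho_k^2
\le2\Lambda\rho_k\sum_{i,\sigma}\tw(\omega_{k,i,\sigma})+C\delta\rho_k^2 .
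\]
Each index belongs to at most $2h+1$ windows, so $\frac1{2h}\sum_{k\text{ regular}}\rho_k\le2L\ell$.
With \eqref{twistsmall} we find
\[
\frac1{2h}\sum_{k\text{ regular}}\|X_k\|
\le\Big(\frac1{2h}\sum_{k\text{ regular}}\rho_k\Big)^{1/2}
\Big(\frac1{2h}\sum_{k\text{ regular}}\frac{\|X_k\|^2}{\rho_k}\Big)^{1/2}
\le C\ell\sqrt{\eta+\delta}.
\]
If $k$ is not regular and $X_k\neq0$, its window crosses one of the $J+1$ boundaries of the pieces.
There are at most $2h(J+1)$ such $k$, and $\|X_k\|\le2r$ for each. Altogether,
\begin{equation}\label{second}
\frac1{2h}\sum_{k\in\mathbb Z}\|X_k\|\le C\ell(\log n)^{-3/2}+4Jr .
\end{equation}

\noindent\textbf{4. Summation over dyadic scales.}
We telescope as in the proof of Marchaud's inequality~\cite[Chapter~2]{DL}. Let
$S_h=h^{-1}\sum_{k\in\mathbb Z}\|U_k^h\|$. Then $S_1=\ell$. For $h\ge n$ the sum has at most $2h$ nonzero
terms, so $S_h\le2r$. The identity $2U_k^h=U_k^{2h}+X_k$ shows that $S_h-S_{2h}$ is bounded by the
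left-hand side of \eqref{second}. Summing over the powers of two $h<n$ gives
\[
\ell\le2r+C\ell(\log n)^{-1/2}+CJr\log n .
\]
For large $n$ this implies $\ell\le CJr\log n\le C\Gamma\sqrt{rR}$, which proves both claims.
\end{proof}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] If $\sum_k\delta_k^2<\infty$, then $(u^k)$ converges weakly to a zero of $T$.
\item[(b)] If $T$ is semialgebraic and $\delta_k=O(k^{-\beta})$ for some $\beta>1/4$, then $(u^k)$
converges to a zero of $T$.
\item[(c)] If $T$ is semialgebraic and $\delta_k=O(k^{-1/4})$, then either $(u^k)$ converges to a zero
of $T$ or $\|u^k\|\to\infty$.
\end{itemize}
Whenever $u^k\to u^*$ in (b) or (c), there is $\theta>0$ with $\|u^k-u^*\|=O(k^{-\theta})$.
\end{theorem}

\begin{proof}
In each case we verify the hypothesis of Proposition~\ref{criterion}.

\medskip\noindent\textbf{Part (a).}
Take $j$ large with $C_0(\sum_{k\ge j}\delta_k^2)^{1/2}\le\frac12$. For every finite interval $I$ starting
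at $j$, \eqref{balance} and the Cauchy--Schwarz inequality give $E(I)\le\frac12(w_j(0)+E(I))$. Thus
$E(I)\le w_j(0)$.

\medskip\noindent\textbf{Part (b).}
Let $E_n=E([n,2n))$ and $r=C_0(w_n(0)+E_n)$. If $r=0$, the sequence is constant from $n$ on. Otherwise
apply \eqref{lenA} with $I=[n,2n)$, $R=r$ and $\eta=(\log n)^{-3}$. Since $\Gamma\le Cn^{1/4}\log n$, we get
\[
\ell([n,2n))\le Cn^{1/4}(\log n)^{3m+1}\,(w_n(0)+E_n).
\]
Put $\tau=(\beta-\frac14)/2$. As $E_n\le Cn^{-\beta}\ell([n,2n))$, it follows for large $n$ that
$E_n\le n^{-\tau}(w_n(0)+E_n)$, and hence $E_n\le2n^{-\tau}w_n(0)$. By \eqref{growth},
\[
w_{2n}(0)\le\exp\big(CV([n,2n))\big)(1+Cn^{-\tau})\,w_n(0).
\]
So $(w_{2^j}(0))_j$ is bounded, and therefore $\sum_jE_{2^j}<\infty$.

\medskip\noindent\textbf{Part (c).}
We claim that for every $K>0$ there are $\tau>0$ and $n_K$ such that
\begin{equation}\label{claim}
n\ge n_K,\quad w_n(0)\le K\qquad\Longrightarrow\qquad E([n,2n))\le n^{-\tau}.
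\end{equation}
In the proof of the claim, constants may depend on $K$. Let $\delta=cn^{-1/4}$ be as in
Lemma~\ref{length}, and let $I^*=[n,n^*)$ be the longest initial segment of $[n,2n)$ with $E(I^*)\le1$.
By Lemma~\ref{fejer}, $\|p^k\|\le C$ for $n\le k\le n^*$, and $\sum_{k\in I^*}\|v^k\|^2\le C$. Applying (S4)
on the intersection of $\G[T]$ with a closed ball, we find $\alpha\in(0,1]$, independent of $n$, with
\begin{equation}\label{holder}
\dist(u^k,\zer T)\le C\|v^k\|^\alpha\qquad(k\in I^*).
\end{equation}

Put $\eps=n^{-\alpha/8}$ and scan $I^*$ from left to right. Skip the current index $k$ if
$\|v^k\|>n^{-1/8}$. Otherwise open an interval $I$ at $k$, close it as soon as $E(I)\ge\eps$ or $I^*$ ends,
and continue behind it. The skipped indices contribute at most
$\delta n^{1/8}\sum_{k\in I^*}\|v^k\|^2\le Cn^{-1/8}$ to $E(I^*)$. There are at most $2/\eps$ intervals,
and each has $E(I)\le\eps+C\delta\le C\eps$.

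Let $j$ be the first index of one of these intervals, and let $z$ be the zero of $T$ nearest to $u^j$.
Then $\|z\|\le C$, and $w_j(z)\le C\eps$ by \eqref{holder}. For large $n$ we can apply \eqref{lenB} with
$r=C\eps$, $R=1$ and $\eta=\eps^{1/(2m+2)}$. Since $\sqrt\eps\,\eta^{-m}=\eta$, this gives
\[
\ell(I)\le C\eta\Big(\big(1+V(I)/\delta\big)\log n+\delta\sqrt{|I|\eps}\Big).
\]
By the Cauchy--Schwarz inequality, $\sum_I\sqrt{|I|\eps}\le\sqrt{2n}$. Hence
\[
E(I^*)\le Cn^{-1/8}+C\delta\eta\big((\eps^{-1}+\delta^{-1})\log n+\delta\sqrt n\big)
\le Cn^{-1/8}+C\eta\log n\le n^{-\tau}
\]
for some $\tau>0$ and all large $n$. The next term $\delta_{n^*}\|v^{n^*}\|$ is at most $C\delta$, so the
maximality of $I^*$ forces $n^*=2n$. This proves \eqref{claim}.

Now suppose that $\|u^k\|\not\to\infty$. From \eqref{lip} with $(a,b)=p^{k+1}$ we get
$\|u^{k+1}\|\le L\Lambda\|u^k\|$, and so $\|p^{k+1}\|\le C\|u^k\|$. Thus there is $K$ with $w_n(0)\le K-1$
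for infinitely many $n$. Take $\tau$ from \eqref{claim} and fix one such $n$, sufficiently large. By
\eqref{growth}, \eqref{claim} and induction on $j$,
\[
w_{2^jn}(0)\le\exp\Big(C\sum_{k\ge n}\nu_k\Big)\Big(K-1+C\sum_{0\le i<j}(2^in)^{-\tau}\Big)\le K
\qquad\text{for all }j\ge0 .
\]
So \eqref{claim} applies to every interval $[2^jn,2^{j+1}n)$, and $\sum_k\delta_k\|v^k\|<\infty$.

\medskip\noindent\textbf{The rate.}
If $u^k\to u^*$, then $(p^k)$ is bounded. Hence \eqref{holder} holds for all $k$, and \eqref{claim} gives
$\sum_{i\ge n}\delta_i\|v^i\|=O(n^{-\tau})$. Since $\sum_i\|v^i\|^2<\infty$, there is for each large $k$ an
index $j\in[k/2,k]$ with $\|v^j\|=O(k^{-1/2})$. Let $z$ be the zero nearest to $u^j$. By \eqref{growth},
$\sup_{i\ge j}\|u^i-z\|=O(k^{-\alpha/2}+k^{-\tau})$. This bounds both $\|u^k-z\|$ and $\|u^*-z\|$.
\end{proof}

\begin{remark}
No boundedness of the iterates or of $\zer T$ is assumed. The kernels of the $\M_k$ may move, and their
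ranks may change. The theorem concerns each individual sequence $(\M_k)$, so it also applies when $\M_k$ is
computed from earlier iterates.
\end{remark}

\section{Douglas--Rachford method with fluctuating preconditioners}\label{sec:dr}

Let $A,B:\HH\tto\HH$ be maximal monotone, and write $J_S=(\I+S)^{-1}$. Following~\cite{BCLN,LMN}, we treat the
inclusion $0\in Ax+Bx$ by means of
\[
T=\begin{bmatrix}A&\I\\-\I&B^{-1}\end{bmatrix},\qquad
\M(\Delta)=\begin{bmatrix}\Delta^{-1}&-\I\\-\I&\Delta\end{bmatrix}.
\]
With $u^k=(x^k,y^k)$ and $\M_k=\M(\Delta_k)$, iteration \eqref{iteration} becomes
\begin{equation}\label{dr}
\begin{aligned}
x^{k+1}&=J_{\Delta_kA}(x^k-\Delta_ky^k),\\
y^{k+1}&=\Delta_k^{-1}(\I-J_{\Delta_kB})(2x^{k+1}-x^k+\Delta_ky^k).
\end{aligned}
\end{equation}

\begin{proposition}\label{drprop}
Let $A,B$ be semialgebraic and maximal monotone with $\zer(A+B)\ne\emptyset$. Let $\Delta_k$ and
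$\bar\Delta_k$ be symmetric matrices with eigenvalues in a fixed interval $[a,b]\subset(0,\infty)$, such that
\[
\sum_k\|\bar\Delta_{k+1}-\bar\Delta_k\|<\infty,\qquad\|\Delta_k-\bar\Delta_k\|=O(k^{-\beta}).
\]
If $\beta>1/4$, then \eqref{dr} converges to a pair $(x,y)$ with $y\in Bx$ and $-y\in Ax$. For $\beta=1/4$
the same holds unless $\|(x^k,y^k)\|\to\infty$.
\end{proposition}

\begin{proof}
The operator $T$ is semialgebraic. It is maximal monotone as the sum of $A\times B^{-1}$ and a skew linear map,
and its zeros are the pairs in the statement. The matrix $\M(\Delta)$ is positive semi-definite, since its
quadratic form is $\|\Delta^{-1/2}x-\Delta^{1/2}y\|^2$. The relation $(x,y)\in(\M_k+T)^{-1}(\xi,\xi')$ means
\[
x=(\Delta_k^{-1}+A)^{-1}\xi,\qquad y=(\Delta_k+B^{-1})^{-1}(\xi'+2x).
\]
The two operators inverted here are maximal monotone and strongly monotone with moduli $1/b$ and $a$. Hence the
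maps $(\M_k+T)^{-1}$ are everywhere defined and uniformly Lipschitz. Finally,
$\|\M(\Delta)-\M(\Delta')\|\le\max\{1,a^{-2}\}\|\Delta-\Delta'\|$ for the matrices in question. So
Theorem~\ref{main} applies with $\NN_k=\M(\bar\Delta_k)$.
\end{proof}

\begin{remark}
In the variable $w^k=x^k-\Delta_ky^k$, iteration \eqref{dr} reads
\[
w^{k+1}=w^k+J_{\Delta_kB}(2J_{\Delta_kA}w^k-w^k)-J_{\Delta_kA}w^k+(\Delta_k-\Delta_{k+1})y^{k+1}.
\]
The last term plays the role of the relocation step in~\cite{ABDT}. It does not appear in the one-variable
recursion of~\cite{LMN}. Under our hypotheses it need not be summable, and Proposition~\ref{drprop} is a
statement about the iteration that includes it.
\end{remark}

\section{A safeguard for adaptive primal-dual stepsizes}\label{sec:steps}

Consider the minimization of $f+g\circ K$, where $K$ is a matrix and $f,g$ are proper, convex and lower
semicontinuous with semialgebraic epigraphs. The primal-dual DR method~\cite{OV,LMN} uses
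\begin{equation}\label{pd}
A=\begin{bmatrix}\partial f&0\\0&\partial g^*\end{bmatrix},\qquad
B=\begin{bmatrix}0&K^T\\-K&0\end{bmatrix},\qquad
\Delta_k=\begin{bmatrix}t_k\I&0\\0&s_k\I\end{bmatrix}.
\end{equation}
Suppose that some heuristic, for instance the one in~\cite[Section~4]{LMN}, proposes stepsizes $\hat t_k$ and
$\hat s_k$. Choose $0<a<b$, an initial value $\bar t_0\in[a,b]$, summable weights $\tau_k\in[0,1]$ and an exponent
$\beta>1/4$. Set
\begin{equation}\label{rule}
\begin{aligned}
t_k&=\bar t_k+(k+1)^{-\beta}\big(\proj_{[a,b]}(\hat t_k)-\bar t_k\big),\\
\bar t_{k+1}&=\bar t_k+\tau_k\big(\proj_{[a,b]}(\hat t_k)-\bar t_k\big),
\end{aligned}
\end{equation}
and define $s_k$ in the same way. The second line is a safeguard with summable weights, of the kind used
in~\cite{LTD,LMN}. The first line lets the current proposal act with a weight that need not even be square summable.

\begin{corollary}
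If $\zer(A+B)\neq\emptyset$ in \eqref{pd}, then \eqref{dr} with the stepsizes \eqref{rule} converges for arbitrary
proposals $\hat t_k,\hat s_k$. The primal component of $\lim_kx^k$ minimizes $f+g\circ K$.
\end{corollary}

\begin{proof}
The operators $A$ and $B$ are maximal monotone, and they are semialgebraic by (S1). All stepsizes lie in $[a,b]$.
We have $|\bar t_{k+1}-\bar t_k|\le(b-a)\tau_k$ and $|t_k-\bar t_k|\le(b-a)(k+1)^{-\beta}$, and likewise for $s_k$.
By Proposition~\ref{drprop}, $x^k$ converges to a zero of $A+B$, that is, to a primal-dual solution.
\end{proof}

\section{Examples}\label{sec:examples}

The examples below use positive definite preconditioners that tend to the identity. We prescribe the trajectory
first and obtain the preconditioners from the following observation.

\begin{lemma}\label{realize}
Let $T$ be maximal monotone on $\R^N$ with $\zer T\ne\emptyset$, and let $\beta>0$. Suppose that
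$(u^k,v^k)\in\G[T]$ and, for large $k$,
\begin{equation}\label{relative}
u^{k-1}\ne u^k,\qquad\|v^k-(u^{k-1}-u^k)\|\le Ck^{-\beta}\|u^{k-1}-u^k\| .
\end{equation}
Then a tail of $(u^k)$ is generated by \eqref{iteration}, where Assumption~\ref{ass} holds with $\NN_k=\I$,
$L=2$ and $\delta_k=O(k^{-\beta})$.
\end{lemma}

\begin{proof}
For vectors $d\neq0$ and $e$ there is a symmetric matrix $F$ with $Fd=e$ and $\|F\|=\|e\|/\|d\|$, namely a multiple
of a reflection or of the identity. Take $d=u^{k-1}-u^k$, $e=v^k-d$ and $\M_{k-1}=\I+F$. Then
$\M_{k-1}(u^{k-1}-u^k)\in Tu^k$. For large $k$ we have $\M_{k-1}\succeq\frac12\I$, so $(\M_{k-1}+T)^{-1}$ is
everywhere defined and $2$-Lipschitz.
\end{proof}

We identify $\R^2$ with $\mathbb C$.

\subsection{The exponent $1/4$ is sharp}

\begin{proposition}\label{sharp}
For every $\beta\in(0,\frac14]$ there are a semialgebraic operator $T$ on $\R^4$, preconditioners $\M_k$ and a
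starting point which satisfy Assumption~\ref{ass} with $\NN_k=\I$ and $\delta_k=O(k^{-\beta})$, and for which the
following holds. If $\beta=\frac14$, then $\|u^k\|\to\infty$. If $\beta<\frac14$, then $(u^k)$ is bounded and divergent.
\end{proposition}

\begin{proof}
If $\beta=\frac14$, put $\gamma=2$. If $\beta<\frac14$, we may increase $\beta$ to a rational number below $\frac14$,
and we put $\gamma=2\beta-\frac12<0$. Let $c>0$ be given by $\frac54c^2=\min\{1,|\gamma|\}$, and let
$\mu(s)=s^{-2\beta}+\mathrm is^{-\beta}$. In $(\R\times\mathbb C)^2$ consider the semialgebraic set
\[
S=\Big\{\big((s^\gamma,\zeta),\,(s^{\gamma-1},\mu(s)\zeta)\big):\ s\ge1,\ |\zeta|\le cs^{\gamma-1/2}\Big\}\cup\{(0,0)\}.
\]

\noindent\textbf{1. The set $S$ is monotone.}
Pairs involving $(0,0)$ give the value $s^{2\gamma-1}+s^{-2\beta}|\zeta|^2\ge0$. Take two other points, with
parameters $(s,\zeta)$ and $(t,\zeta')$, where $x:=s/t\le1$. The real coordinates contribute
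\[
t^{2\gamma-1}(x^\gamma-1)(x^{\gamma-1}-1)\ge\min\{1,|\gamma|\}\,t^{2\gamma-1}(1-x)^2 .
\]
For $\gamma=2$ this is clear. For $\gamma<0$ it follows from $x^g-1\ge|g|(1-x)$, which holds for all $g<0$ by
convexity. Next, $|\mu(s)-\mu(t)|\le\sqrt5\,(s^{-\beta}-t^{-\beta})\le\sqrt5\,s^{-\beta}(1-x)$. So the complex
coordinates contribute
\begin{align*}
\langle\mu(s)\zeta-\mu(t)\zeta',\zeta-\zeta'\rangle
&\ge s^{-2\beta}|\zeta-\zeta'|^2-\sqrt5\,s^{-\beta}(1-x)|\zeta'|\,|\zeta-\zeta'|\\
&\ge-\tfrac54(1-x)^2|\zeta'|^2\ \ge\ -\tfrac54c^2\,t^{2\gamma-1}(1-x)^2 .
\end{align*}
The sum of the two contributions is nonnegative by the choice of $c$.

\medskip\noindent\textbf{2. The operator.}
By monotonicity, $u+v\mapsto u-v$ for $(u,v)\in S$ is a well defined, $1$-Lipschitz and semialgebraic map on a subset
of $\R^3$. By the theorem of Aschenbrenner and Fischer~\cite{AF}, every such map has a semialgebraic $1$-Lipschitz
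extension $F:\R^3\to\R^3$. By Minty's theorem, the pairs $\frac12(\xi+F\xi,\,\xi-F\xi)$, $\xi\in\R^3$, form the graph
of a maximal monotone operator $T_0$. This graph is semialgebraic and contains $S$. On $\R^3\times\R$ let
$T(u,y)=T_0u\times\{0\}$. Then $0\in\zer T$.

\medskip\noindent\textbf{3. The trajectory.}
For $k\ge1$ define
\[
\zeta_k=ck^{\gamma-1/2}\exp\Big(-\mathrm i\sum_{j=1}^kj^{-\beta}\Big),\qquad
u^k=(k^\gamma,\zeta_k,\sin\log k),\qquad v^k=(k^{\gamma-1},\mu(k)\zeta_k,0).
\]
Then $v^k\in Tu^k$, and $\zeta_{k-1}-\zeta_k=(\mathrm ik^{-\beta}+O(k^{-2\beta}))\zeta_k$. In particular,
$\|u^{k-1}-u^k\|\ge\frac12k^{-\beta}|\zeta_k|$ for large $k$. The three components of $v^k-(u^{k-1}-u^k)$ are
$O(k^{\gamma-1})$, $O(k^{-2\beta}|\zeta_k|)$ and $O(1/k)$. All of them are $O(k^{-2\beta}|\zeta_k|)$, because
$\gamma-\frac12-2\beta\ge\max\{\gamma-1,-1\}$. So \eqref{relative} holds and Lemma~\ref{realize} applies. For
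$\gamma=2$ we have $\|u^k\|\to\infty$. For $\gamma<0$ the sequence is bounded and its last coordinate diverges.
\end{proof}

\subsection{Semialgebraicity cannot be omitted}

\begin{proposition}
There are a continuously differentiable monotone operator $T$ on $\R^2$, preconditioners $\M_k$ and a starting point
which satisfy Assumption~\ref{ass} with $\NN_k=\I$ and $\delta_k=O(k^{-1/3})$, and for which $\|u^k\|\to\infty$.
\end{proposition}

\begin{proof}
For $\varrho\ge0$ let $\phi(\varrho)=1/\log(e^4+\varrho)$ and $\mu=2\phi^2+\mathrm i\phi$, and put
$T\zeta=\mu(|\zeta|)\zeta$. This map is continuously differentiable and vanishes at $0$. From $\phi\le\frac14$ and
$\varrho|\phi'|\le\phi^2$ we get $\varrho|\mu'|\le\sqrt2\,\phi^2$. Hence, with $\varrho=|\zeta|$,
\[
\langle T'(\zeta)h,h\rangle\ge\big(2\phi(\varrho)^2-\varrho|\mu'(\varrho)|\big)|h|^2\ge0 ,
\]
so $T$ is maximal monotone. Let $\varrho_k=\exp(k^{1/3})$ and $\phi_k=\phi(\varrho_k)\sim k^{-1/3}$, and define
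$u^k=\varrho_k\exp(-\mathrm i\sum_{j\le k}\phi_j)$. Since $\varrho_{k-1}/\varrho_k=1+O(k^{-2/3})$, both $u^{k-1}-u^k$
and $v^k=Tu^k$ have the form $(\mathrm i\phi_k+O(k^{-2/3}))u^k$. Thus \eqref{relative} holds with $\beta=\frac13$, and
Lemma~\ref{realize} applies.
\end{proof}

\begin{remark}
Proposition~\ref{sharp} proves sharpness for the general iteration \eqref{iteration}. We do not know whether the
special preconditioners of Section~\ref{sec:dr} admit a smaller exponent. We also leave open whether the hypothesis of
Theorem~\ref{main}(b) can be relaxed to $\sum_k\delta_k^p<\infty$ for some $p<4$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Alc} J.~H. Alcantara, Degenerate preconditioned proximal point algorithms as forward methods for
nonmonotone inclusions, arXiv:2611.20523, 2026.

\bibitem{AF} M.~Aschenbrenner and A.~Fischer, Definable versions of theorems by Kirszbraun and Helly,
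Proc. Lond. Math. Soc. (3) 102 (2011), 468--502.

\bibitem{ABDT} F.~Atenas, H.~H. Bauschke, M.~N. Dao and M.~K. Tam, Relocated fixed-point iterations with
applications to variable stepsize resolvent splitting, arXiv:2507.07428, 2025.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert
Spaces}, 2nd ed., Springer, 2017.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BLT} J.~M. Borwein, G.~Li and M.~K. Tam, Convergence rate analysis for averaged fixed point iterations in
the presence of H\"older regularity, arXiv:1510.06823, 2015.

\bibitem{BCLN} K.~Bredies, E.~Chenchene, D.~A. Lorenz and E.~Naldi, Degenerate preconditioned proximal point
algorithms, SIAM J. Optim. 32 (2022), 2376--2401.

\bibitem{BQ} J.~V. Burke and M.~Qian, A variable metric proximal point algorithm for monotone operators,
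SIAM J. Control Optim. 37 (1999), 353--375.

\bibitem{CV} P.~L. Combettes and B.~C. V\~u, Variable metric quasi-Fej\'er monotonicity,
Nonlinear Anal. 78 (2013), 17--31.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{DM} L.~van den Dries and C.~Miller, Geometric categories and o-minimal structures,
Duke Math. J. 84 (1996), 497--540.

\bibitem{FGP} P.~Frankel, G.~Garrigos and J.~Peypouquet, Splitting methods with variable metric for
Kurdyka--\L ojasiewicz functions and general convergence rates, J. Optim. Theory Appl. 165 (2015), 874--900.

\bibitem{Gl} G.~Glaeser, Racine carr\'ee d'une fonction diff\'erentiable, Ann. Inst. Fourier 13 (1963), 203--210.

\bibitem{LRS} X.~Li, R.~T. Rockafellar and D.~Sun, Semidefinite implementations of the proximal point algorithm and
consequences for progressive decoupling in optimization, arXiv:2609.23519, 2026.

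\bibitem{LMN} D.~A. Lorenz, J.~Marquardt and E.~Naldi, The degenerate variable metric proximal point algorithm and
adaptive stepsizes for primal-dual Douglas--Rachford, arXiv:2302.13128, 2023.

\bibitem{LTD} D.~A. Lorenz and Q.~Tran-Dinh, Non-stationary Douglas--Rachford and alternating direction method of
multipliers: adaptive step-sizes and convergence, Comput. Optim. Appl. 74 (2019), 67--92.

\bibitem{OV} D.~O'Connor and L.~Vandenberghe, Primal-dual decomposition by operator splitting and applications to
image deblurring, SIAM J. Imaging Sci. 7 (2014), 1724--1754.

\bibitem{PLS} L.~A. Parente, P.~A. Lotito and M.~V. Solodov, A class of inexact variable metric proximal point
algorithms, SIAM J. Optim. 19 (2008), 240--260.

\bibitem{XZ} F.~Xue and H.~Zhang, On degenerate preconditioned proximal point methods under restricted
monotonicity, arXiv:2401.08431, 2024.

\end{thebibliography}

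\end{document}
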